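# Aperiodic maximizers of the total population with logistic growth in a periodic patchy environment

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a single species with logistic growth on a network of patches, and ask whether a periodic network always has a periodic resource distribution that maximizes the mean population at equilibrium. The answer is negative. We construct a doubly periodic planar network, with at most three neighbors per patch, on which maximizers exist but none has a period, whenever the diffusion rate is at most $1/1000$ of the mean resource. In this range, the existence of a doubly periodic maximizer on networks of this kind is undecidable. Fully periodic maximizers can also fail to exist, for an interval of diffusion rates, on a lattice $\mathbb Z^n$ with symmetric, translation-invariant dispersal of finite range. Here $n$ is any dimension that admits an aperiodic translational tile. The proofs rest on two sharp bounds for the population on networks of bounded degree. The first holds for small diffusion rates and is attained by perfect codes. The second holds for large degree in a range of larger diffusion rates, and is attained by extended perfect codes.

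**Keywords** Dispersal · Total population · Patchy environment · Perfect code · Aperiodic tiling

**Mathematics Subject Classification** 92D25 · 39A12 · 05C69 · 52C23

## 1 Introduction

The population that a habitat can sustain depends on where its resources are placed. For a chain of patches with slow dispersal, Nagahara, Lou and Yanagida (2021) found that the best arrangement is periodic. If the number of patches is a multiple of three, one should give equal shares to every third patch and nothing to the others. Their result is proved among distributions whose positive entries are bounded away from zero. It suggests the following question: *if a network of patches repeats periodically, is there always an optimal distribution that also repeats, possibly with a longer period?*

Let $G$ be a connected simple graph with vertex set $\Omega$, and write $i\sim j$ for adjacent patches. We study
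$$\frac{dy_i}{dt}=y_i(m_i-y_i)+\delta\sum_{j\sim i}(y_j-y_i),\qquad i\in\Omega, \tag{1.1}$$
where $\delta>0$ is the diffusion rate and $m_i\ge0$ is the resource in patch $i$. This is the network model proposed in Sect. 8 of Nagahara et al. (2021). Its steady states satisfy
$$\delta\sum_{j\sim i}(u_j-u_i)+u_i(m_i-u_i)=0,\qquad i\in\Omega. \tag{1.2}$$
If $G$ is finite and $m\not\equiv0$, there is a unique positive solution, which is globally stable (Takeuchi 1989).

For the corresponding reaction-diffusion equation, heterogeneity increases the total population (Lou 2006). Maximizers are of bang-bang type (Nagahara and Yanagida 2018; Mazari et al. 2022), and they fragment as $\delta\to0$ (Mazari and Ruiz-Balet 2021). Heo and Lee (2025) describe them on an interval in terms of elementary blocks. For patch models, Nguyen et al. (2023) treat stream networks. As far as we know, the question above has not been raised for either kind of model.

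Our starting point is that every third patch of a chain forms a *perfect code* in the sense of Biggs (1973): each other patch has exactly one neighbor in it. We prove that, for small but positive $\delta$, perfect codes are exactly the extremals of a bound valid on all networks of a given maximal degree. All of these codes sustain the same population, so no higher-order term in $\delta$ can favor the periodic ones. We then build networks whose codes are all aperiodic.

The use of aperiodic tiles to exclude periodic ground states goes back to Radin (1985), who designed the interaction for that purpose. Here the functional is prescribed by (1.2), it is nonlocal in $m$, and the $m_i$ are arbitrary nonnegative numbers. Only the network can be chosen.

## 2 Main results

We call $G$ *periodic* if it is connected and locally finite, and $\mathbb Z^n$ acts freely on it by automorphisms with finitely many orbits. Let $\Omega_L$ be the union of the translates of a fixed set of orbit representatives by $\{-L,\dots,L\}^n$. For finite $G$, put $\Omega_L=\Omega$.

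A *state* is a bounded solution $(m,u)$ of (1.2) with $m\ge0$ and $u>0$. Fix $\bar m>0$. A state is *admissible* if the average of $m$ over $\Omega_L$ tends to $\bar m$. Its *mean population* is
$$\bar u:=\limsup_{L\to\infty}\frac1{|\Omega_L|}\sum_{i\in\Omega_L}u_i .$$
A *maximizer* is an admissible state with the largest mean population. The periods of a state are understood to be those of $m$. We call a state or a set *fully periodic* (doubly periodic if $n=2$) if its periods form a subgroup of finite index. Throughout,
$$\rho:=\bar m/\delta .$$

**Theorem 1** (A planar network without periodic maximizers) *Consider doubly periodic planar networks in which each patch has at most three neighbors.*

(i) *There is such a network on which, for every $\rho\ge1000$, maximizers exist and none has a nonzero period. Moreover, for each translation $p\ne0$, the supremum of $\bar u$ over admissible states with period $p$ is strictly below the maximum.*

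(ii) *Fix $\rho\ge1000$. No algorithm decides whether a given network of this kind has a doubly periodic maximizer.*

The same phenomenon can occur when all patches are alike. A finite set $F\subset\mathbb Z^n$ is an *aperiodic tile* if it tiles $\mathbb Z^n$ by translations but has no fully periodic tiling. Such tiles exist for all large $n$ (Greenfeld and Tao 2024, Corollary 1.6). By a recent preprint (OpenAI 2026) they exist for $n=3$, and hence for all $n\ge3$.

**Theorem 2** (A homogeneous lattice without fully periodic maximizers) *Suppose that $\mathbb Z^n$ has an aperiodic tile. Then there is a finite generating set $B=-B\subset\mathbb Z^n\setminus\{0\}$ with the following property. On the network in which $i\sim j$ means $i-j\in B$, maximizers exist and none is fully periodic, whenever*
$$0.9\sqrt{|B|}\le\rho\le1.4\sqrt{|B|}.$$

Biologically, these theorems show that a repeating plan for placing resources can be suboptimal for every choice of the repeating unit, even though the habitat repeats exactly.

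Both theorems follow from sharp bounds. Fix $d\ge2$, and suppose that all degrees of $G$ are at most $d$.

- A set $S\subset\Omega$ is a *full perfect code* if each patch of $S$ has $d$ neighbors, none of them in $S$, and each other patch has exactly one neighbor in $S$.
- It is an *extended perfect code* if $G$ is $d$-regular and bipartite, $S$ lies in one side, and each patch of the other side has exactly one neighbor in $S$.

We write $\chi_S$ for the indicator function of $S$.

**Theorem 3** (Sharp bound for small $\delta$) *For each $d\ge2$ there is an explicit $\rho_d$ with the following property. Let $\rho>\rho_d$, and define $b>0$ and $u^*$ by*
$$\rho=\frac1{d+1}\Big(b^2+b+\frac{db}{b+1}\Big),\qquad u^*=b+\frac{b^2}{d+1}. \tag{2.1}$$
*Let $G$ be a finite connected or periodic network with degrees at most $d$.*

(i) *Every admissible state satisfies $\bar u\le\delta u^*$.*

(ii) *If $G$ is finite, equality holds if and only if $m=(d+1)\bar m\chi_S$ for a full perfect code $S$.*

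(iii) *If $G$ is periodic and $H$ is a subgroup of $\mathbb Z^n$, the supremum of $\bar u$ over admissible states with $H$-invariant $m$ equals $\delta u^*$ if and only if $G$ has an $H$-invariant full perfect code $S$. It is then attained with $m=(d+1)\bar m\chi_S$.*

*One has $\rho_2<1300$, $\rho_d<1000$ for $3\le d\le6$, and $\rho_d/\sqrt{2d}\to1$ as $d\to\infty$.*

For the second bound, define $z>0$, $b$, $a$ and $u^*$ by
$$b=z+\frac{z^2}d,\qquad a=b+b^2+(d-1)(b-z),$$
$$\rho=\frac{a+d-db/a}{2d},\qquad u^*=\frac{a+db+(d-1)z}{2d}. \tag{2.2}$$
As $z$ increases, $a$ increases and $b/a$ decreases, so each $\rho>0$ determines a unique $z$.

**Theorem 4** (Sharp bound for intermediate $\delta$) *Let $\sqrt{2/3}<\theta_1<\theta_2<\sqrt2$. If $d$ is sufficiently large and $\theta_1\sqrt d\le\rho\le\theta_2\sqrt d$, then assertions* (i)–(iii) *of Theorem 3 hold with $u^*$ given by* (2.2), *with extended perfect codes in place of full perfect codes, and with $m=2d\bar m\chi_S$.*

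**Remark 1** For $d=2$, Theorem 3 gives the pattern of Nagahara et al. (2021) on a chain of $3p$ patches. On the square lattice with $\rho\ge1000$, it is optimal to enrich the patches with $i_1+2i_2\equiv0\pmod 5$. On hypercubes of dimensions $2^k-1$ and $2^k$, the Hamming codes and the extended Hamming codes are optimal under the hypotheses of Theorems 3 and 4, respectively. For finite 3-regular planar networks, deciding whether the bound of Theorem 3 is attained is the perfect code problem, which is NP-complete (Kratochvíl and Křivánek 1988).

**Remark 2** The threshold $\sqrt{2d}$ is asymptotically sharp. In the range of Theorem 4, the complete bipartite graph $K_{d,d}$ attains the bound (2.2), while the perfect code of $K_{d+1}$ does not. Hence the bound (2.1) fails in that range.

In Sect. 3 we reduce Theorems 3 and 4 to one estimate on finite graphs. That estimate is proved for the two ranges in Sects. 4 and 5. Theorems 1 and 2 are proved in Sects. 6 and 7, and Sect. 8 contains some open questions.

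## 3 Preliminaries

Dividing $m$ and $u$ by $\delta$, we assume from now on that $\delta=1$ and $\bar m=\rho$.

For a full perfect code $S$, put $C=\Omega\setminus S$, $Z=\emptyset$ and $a=b+b^2$. For an extended perfect code, let $C$ be the side not containing $S$, and put $Z=\Omega\setminus(S\cup C)$. In both cases (1.2) is solved by
$$u=a,\ b,\ z\ \text{ on }S,\ C,\ Z,\qquad m=m^*\chi_S,\qquad m^*:=a+d-db/a. \tag{3.1}$$
Counting edges shows that $|S|:|C|:|Z|$ equals $1:d:0$ or $1:d:(d-1)$, up to boundary terms in $\Omega_L$. Thus (3.1) is admissible and has mean population $u^*$.

Given any partition $\Omega=S\cup C\cup Z$, call a patch a *defect* if it violates one of the following rules.

- A patch of $S$ has $d$ neighbors in $C$.
- A patch of $C$ has exactly one neighbor in $S$.
- In the extended case, a patch of $C$ has $d-1$ neighbors in $Z$, and a patch of $Z$ has $d$ neighbors in $C$.

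In the perfect case we always take $Z=\emptyset$. A partition without defects is that of a code.

For a state on a finite graph, put $N=|\Omega|$, $U=\sum u_i$ and $M=\sum m_i$. Put $R=C\cup Z$, and let $v_j=u_j-b$ on $C$ and $v_j=u_j-z$ on $Z$. The symbol $\|\cdot\|$ denotes the $\ell^2$ norm.

**Proposition 1** *Fix $d$, $\rho$ and one of the two kinds of code. Suppose there are $\sigma,\gamma>0$ and $\tau>b$ with the following property. For each state on each finite graph with degrees at most $d$, connected or not, there is a partition with $S=\{u>\tau\}$ and set of defects $\mathcal D$ such that*
$$\sigma(U-Nu^*)-\tau(M-N\rho)\le-\gamma\Big(|\mathcal D|+\sum_{j\in R}\big[v_j^2+(\tau-u_j)m_j\big]\Big). \tag{3.2}$$
*Then assertions* (i)–(iii) *hold for that kind of code.*

*Proof* Let $G$ be finite and $M=N\rho$. Then (3.2) gives $U\le Nu^*$. If equality holds, there are no defects, and $v=m=0$ on $R$. Equation (1.2) on $C$ gives $u=a$ on $S$, and (1.2) on $S$ then gives $m=m^*$ there.

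Let $G$ be periodic and $(m,u)$ admissible. Call a patch of $\Omega_L$ a boundary patch if it has a neighbor outside $\Omega_L$. Put $m'=d+\sup u$ at boundary patches and $m'=m$ at the other patches of $\Omega_L$. Every component of the graph induced on $\Omega_L$ contains a boundary patch, so this graph has a positive steady state $u'$ with resource $m'$.

At boundary patches, $u'_i\ge m'_i-d\ge u_i$. If $u/u'$ attains its maximum at any other patch $i$, then
$$u_i=m_i+\sum_{j\sim i}(u_j/u_i-1)\le m_i+\sum_{j\sim i}(u'_j/u'_i-1)=u'_i .$$
Hence $u\le u'$ on $\Omega_L$. Since $\sum m'_i=(\rho+o(1))|\Omega_L|$, applying (3.2) to $(m',u')$ proves (i).

Now suppose that the supremum in (iii) is $u^*$. By choosing a state with $H$-invariant $m$ and then a large $L$, we can make both the bracket in (3.2) and the number of boundary patches an arbitrarily small fraction of $|\Omega_L|$. Hence, for any $\ell$ and $\varepsilon>0$, we find a ball of radius $\ell$ in $\Omega_L$ that contains no boundary patch and no defect, and on which
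$$v_j^2+(\tau-u'_j)m_j\le\varepsilon\qquad(j\in R).$$

Take $\varepsilon$ small, depending only on $d$ and $\rho$. As in the finite case, (1.2) shows that $m$ is close to $m^*\chi_S$ on the concentric ball of radius $\ell-2$. So $S=\{m>m^*/2\}$ there. Translate the centers into a fixed finite set and let $\ell\to\infty$. A subsequence of the partitions converges to a partition of $G$ without defects, whose set $S$ is $H$-invariant. The converse follows from (3.1). □

The next lemma is the first step toward (3.2) in both cases.

**Lemma 1** *Let $a,b,\sigma,\tau,h>0$, and put*
$$\epsilon=\tau b/a^2,\qquad\kappa=1-\tau/a,\qquad K=\tau-\epsilon a+h .$$
*Assume that*
$$\tau-\sigma=d(1-\epsilon),\qquad\epsilon(\tau+d)\le1. \tag{3.3}$$
*For a state on a finite graph with degrees at most $d$, let $S=\{u>\tau\}$ and $R=\Omega\setminus S$. Let $k_j$ be the number of neighbors of $j$ in $S$, and let $\nu=d|S|-\sum_{j\in R}k_j$. Then*
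$$\sigma U-\tau M-dhN\le-h\nu+\sum_{j\in R}\Big\{\sigma u_j-u_j^2-(\tau-u_j)m_j-dh-k_j(K+\kappa u_j)+r_j\Big\}, \tag{3.4}$$
*with equality if $\nu=0$. Here $r_j=\sum_{s\in S,\,s\sim j}r(u_s,u_j)$ and*
$$r(x,y):=\epsilon(x-a)+\tau y\Big(\frac1x-\frac1a\Big)=\frac{\epsilon(x-a)^2}x-\frac{\tau(y-b)(x-a)}{ax}. \tag{3.5}$$

*Proof* By (1.2) and (3.3), for $j\in R$ and $s\in S$,
$$\sigma u_j-\tau m_j=\sigma u_j-u_j^2-(\tau-u_j)m_j+\sum_{l\sim j}(u_l-u_j),$$
$$\sigma u_s-\tau m_s-dh=-d\big[(1-\epsilon)u_s+h\big]+\tau\sum_{l\sim s}(u_l/u_s-1).$$
Split the first term of the second line into $d$ equal shares, and give one share to each edge at $s$. Since $\epsilon\le1/2$, an unused share is at most $-h$.

Now sum over all patches. Edges inside $R$ cancel. An edge with values $x$ in $S$ and $y$ in $R$ contributes
$$\epsilon x-y+\tau y/x-\tau-h=-K-\kappa y+r(x,y).$$
An edge inside $S$, with values $x$ and $x'$, contributes $\psi(x,x')+\psi(x',x)-2h$, where
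$$\psi(x,x')=x(\tau/x'-1+\epsilon)-\tau .$$
It remains to show that $\psi\le0$. We may assume that the bracket is positive. Equation (1.2) and $m\ge0$ give $x\le x'(x'+d)$, so
$$\psi+\tau\le(x'+d)\big(\tau-(1-\epsilon)x'\big)\le(\tau+d)\epsilon\tau\le\tau .$$
Here we used that the middle expression is decreasing for $x'\ge\tau$. □

Note that $\nu$ is at least the number of defects in $S$, provided that the neighbors of $S$ in $R$ are placed in $C$.

For $j\in R$ we shall write
$$I_j=\sum_{s\in S,\,s\sim j}(u_s-u_j)\ge0,\qquad D_j=\sum_{l\in R,\,l\sim j}(v_j-v_l).$$
The graph Laplacian has norm at most $2d$, so $\|D\|\le2d\|v\|$. Also, $x>\tau$ gives $r(x,y)\le\epsilon(x-a)+\kappa y$. Therefore, if $\tau\le a$ and $k_j\ge2$,
$$(1-k_j)(K+\kappa u_j)+r_j\le-K+\kappa u_j+\epsilon\big(I_j-2(a-\tau)\big). \tag{3.6}$$

## 4 Perfect codes for small $\delta$: Proof of Theorem 3

Put $\beta=\sqrt2\,d/b$, $\Xi=1+\sqrt\beta+\beta$, and
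$$\Theta(b)=\Big(\frac1{d+1}+\frac3b+\frac d{b^2}\Big)\Xi^2+\frac\Xi b+\frac{20}b\Big(1+\frac db\Big)^2 .$$
This function decreases from $\infty$ to $1/(d+1)$. Let $\rho_d$ correspond, through (2.1), to the root of $\Theta(b)=1$.

For $d=2,\dots,6$, the values of $\Theta(60)$ are less than $0.991$, $0.928$, $0.896$, $0.882$ and $0.877$. This gives the stated bounds on $\rho_d$. If $b=\theta^{1/2}d^{3/4}$ and $d\to\infty$, then $\Theta\to2/\theta^2$ and $\rho/\sqrt d\to\theta$. Hence $\rho_d/\sqrt{2d}\to1$.

Assume $\Theta(b)<1$. Then $20(b+d)^2<b^3$. With $a=b+b^2$, choose
$$\tau=\frac{2b+1+d}{1+1/a+db/a^2},\qquad\sigma=2b+\kappa,\qquad h=\frac{\kappa b^2}{d+1}.$$
Then $2b\le\tau\le2b+1+d\le b^2$ and $\epsilon\le\tau/b^3$, and (3.3) holds. Moreover,
$$K=b^2-dh=\frac{\tau b}{b+1}+h\le2b+d+\frac{b^2}{d+1}. \tag{4.1}$$

Take $C=R$, and define $W_j\ge0$ by $W_j^2=v_j^2+(\tau-u_j)m_j$. The braces in (3.4) become
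$$(1-k_j)(K+\kappa u_j)+r_j-W_j^2. \tag{4.2}$$
This vanishes for the state (3.1) on $K_{d+1}$, so $dh=\sigma u^*-\tau\rho$. Thus the left-hand sides of (3.2) and (3.4) agree.

**Lemma 2** *Let $q_j=\sqrt{I_j}$ and $R_0=\{j\in R:k_j=0\}$. Then*
$$\|q-b\|\le2(1+d/b)\|W\|,\qquad b\sqrt{|R_0|}\le\Xi\|W\| .$$

*Proof* Put $t_j=\sqrt{(u_j^2-m_ju_j)_+}\le u_j$, and omit the index $j$. We first claim that
$$|t-b|\le W. \tag{4.3}$$
This is clear if $t\ge b$ or $u\ge2b$. Otherwise, $\tau\ge2b$ and $m\ge u-t^2/u$ give
$$W^2\ge(u-b)^2+(2b-u)(u-t^2/u)=b^2-2bt^2/u+t^2\ge(b-t)^2 .$$

Equation (1.2) reads $q^2=u^2-mu+D$. We deduce that $|q-b|\le2W+|D|/b$.

- If $q\ge b$, this follows from $q^2\le(b+W)^2+|D|$.
- If $q<b\le W$, it is trivial.
- If $q<b$ and $W<b$, then $t\ge b-W>0$. Hence $b(b-q)\le b^2-q^2\le2bW+|D|$.

Since $\|D\|\le2d\|W\|$, the first assertion follows.

Next, let $R_0'=\{j\in R_0:t_j>0\}$. On this set, $t_j^2=-D_j$. When we sum over $R_0'$, only the edges leaving $R_0'$ remain, and there are at most $d|R_0|$ of them. The sum of $(v_l-v_j)^2$ over these edges is at most $2d\|v\|^2$. By the Cauchy–Schwarz inequality,
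$$\sum_{j\in R_0}t_j^2\le d\sqrt{2|R_0|}\,\|W\| .$$
Together with (4.3), this gives
$$b\sqrt{|R_0|}\le\|W\|+\big(d\sqrt{2|R_0|}\,\|W\|\big)^{1/2}.$$
If $R_0\neq\emptyset$, the number $\omega=b\sqrt{|R_0|}/\|W\|$ therefore satisfies $\omega\le1+\sqrt{\beta\omega}$. It follows that $\sqrt\omega\le1+\sqrt\beta$, and then that $\omega\le\Xi$. □

We now estimate the first two terms of (4.2) according to the value of $k_j$.

*Case $k_j=0$.* We have $\kappa u_j\le b+W_j$. By (4.1) and Lemma 2,
$$\sum_{j\in R_0}(K+\kappa u_j)\le\Big[\Big(\frac1{d+1}+\frac3b+\frac d{b^2}\Big)\Xi^2+\frac\Xi b\Big]\|W\|^2 .$$

*Case $k_j=1$.* The neighbor in $S$ has value $x=u_j+q_j^2\ge\max\{\tau,q_j^2\}$. With $X=q_j^2-b^2$, formula (3.5) gives
$$r_j=\frac\epsilon x(X+v_j)(X-bv_j)\le\frac\epsilon x\big(X^2+b|X||v_j|\big).$$
We have $\sqrt{\epsilon/x}\le b^{-3/2}$ and
$$\sqrt{\epsilon/x}\,|X|\le b^{-3/2}(\sqrt\tau+b)|q_j-b|\le2b^{-1/2}|q_j-b| .$$
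Hence
$$r_j\le\frac4b(q_j-b)^2+\frac2b|q_j-b|\,W_j. \tag{4.4}$$

*Case $k_j\ge2$.* In (3.6), use $u_j\le\tau$ and $I_j\le2b^2+2(q_j-b)^2$. The right-hand side is then at most
$$-K+\kappa\tau+2\epsilon(\tau-b)+2\epsilon(q_j-b)^2 .$$
Now $K-\kappa\tau=h+\tau(\tau-b)/a$ and $2\epsilon\le\tau/a$. So this is at most $-h+2\epsilon(q_j-b)^2$, which is at most $-h$ plus the right-hand side of (4.4).

By Lemma 2, the right-hand sides of (4.4) add up to at most $20b^{-1}(1+d/b)^2\|W\|^2$. Thus
$$\sigma U-\tau M-dhN\le-h\big(\nu+\#\{j\in R:k_j\ge2\}\big)-(1-\Theta)\|W\|^2 .$$
The remaining defects form the set $R_0$, and $|R_0|\le\Xi^2\|W\|^2/b^2$. This proves (3.2), and Theorem 3 follows from Proposition 1. □

## 5 Extended perfect codes for intermediate $\delta$: Proof of Theorem 4

Put $\theta=\rho/\sqrt d$. Asymptotic statements in this section refer to $d\to\infty$. They are uniform in $\theta\in[\theta_1,\theta_2]$, in the graph and in the state. From (2.2),
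$$z^2\sim b^2\sim a/2\sim\theta d^{3/2},\qquad b-z\sim\theta\sqrt d .$$

### 5.1 Choice of the multipliers

Define $\sigma,\tau,\eta$ by the linear system
$$\tau-\sigma=d(1-\epsilon),\qquad\sigma=2b+\kappa-(d-1)\eta=2z+(2z+d)\eta, \tag{5.1}$$
where $\epsilon$ and $\kappa$ are as in Lemma 1. The last equation gives
$$\eta=\frac{2(b-z)+\kappa}{2z+2d-1}.$$
Substituting this into the first equation, we find a unique solution, and
$$\tau\sim d,\quad\sigma\sim2z,\quad\kappa\to1,\quad\eta\sim\theta/\sqrt d,\quad\epsilon=O(d^{-5/4}).$$
In particular, (3.3) holds for large $d$.

Next, define $h$ and $\xi$ by
$$dh+d\xi=(1+\eta)z^2,\qquad dh+K-(d-1)\xi=b^2, \tag{5.2}$$
where $K=\tau-\epsilon a+h$. Then $h\sim\theta\sqrt d$ and $K\sim d$. Combining (5.1) and (5.2) gives
$$(2d-1)(\eta z+\xi)=K+\kappa z-(b-z)^2-\eta z^2 .$$
Hence
$$\eta z+\xi=\tfrac12-\theta^2+o(1),\qquad\eta b+\xi=\tfrac12+o(1). \tag{5.3}$$

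Let $Z=\{j\in R:k_j=0,\ u_j\le\tau/2\}$ and $C=R\setminus Z$. For $j\in R$, let $c_j$ be the number of edges at $j$ that join $C$ to $Z$. Put
$$w_j=d-c_j\ \text{ on }Z,\qquad w_j=d-1-c_j\ \text{ on }C .$$
To the right-hand side of (3.4) we add $\eta$ times the sum of the equations (1.2) over $Z$, and also $\xi(\sum_Cc_j-\sum_Zc_j)$. Both additions are zero. By (5.1) and (5.2), the result is
$$\sigma U-\tau M-dhN\le-h\nu+\sum_{j\in R}Q_j, \tag{5.4}$$
where
$$Q_j=-(1+\eta)v_j^2+w_j(\eta u_j+\xi)-\big(\tau-(1+\eta)u_j\big)m_j\qquad(j\in Z),$$
$$Q_j=-v_j^2-w_j(\eta u_j+\xi)-(\tau-u_j)m_j+(1-k_j)(K+\kappa u_j)+r_j\qquad(j\in C).$$
For the state (3.1) on $K_{d,d}$, equality holds in (5.4) and all terms on the right vanish. So again $dh=\sigma u^*-\tau\rho$.

### 5.2 Estimate of the local terms

Define $W_j\ge0$ by $W_j^2=v_j^2+|w_j|+(\tau-u_j)m_j$. If $0\le w_j\le d$, then
$$\eta w_j|v_j|\le(\theta+o(1))\sqrt{w_j}\,|v_j| .$$
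By (5.3), the first two terms of $Q_j$ are then bounded, up to $o(1)(v_j^2+w_j)$, by
$$-v_j^2+\theta\sqrt{w_j}\,|v_j|-(\theta^2-\tfrac12)w_j\quad\text{on }Z,\qquad-v_j^2+\theta\sqrt{w_j}\,|v_j|-\tfrac12w_j\quad\text{on }C .$$
These quadratic forms in $(|v_j|,\sqrt{w_j})$ are negative definite because $2/3<\theta^2<2$.

On $Z$ we also have $\tau-(1+\eta)u_j\ge\tau/4$. On $C$ we have $w_j\ge k_j-1$. If $j\in C$ and $k_j=0$, then $v_j\ge d/3$. In that case $v_j^2$ dominates $K+\kappa u_j=O(d)$, and it also dominates the second term of $Q_j$ when $w_j=-1$. Thus there is $\gamma_0>0$, independent of $d$, such that
$$Q_j\le-\gamma_0W_j^2+X_j, \tag{5.5}$$
where $X_j=0$ if $k_j=0$, and $X_j=(1-k_j)(K+\kappa u_j)+r_j$ if $k_j\ge1$.

It remains to bound $\sum X_j$. For $k_j\ge1$, put $Y_j=|I_j-(a-b)|$. Equations (1.2) and (2.2) give
$$I_j-(a-b)=v_j(u_j+b)-w_j(b-z)+D_j-m_ju_j .$$
The first two terms on the right are $O(d)W_j$. Since $I_j\ge0$, it follows that
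$$Y_j\le O(d)W_j+|D_j|+\min\{m_ju_j,a\}.$$
If $u_j\le\tau/2$, the minimum is at most $\sqrt{a\,m_ju_j}\le\sqrt a\,W_j$. If $u_j>\tau/2$, then $W_j\ge d/3$, so the minimum is $O(d)W_j$. Therefore
$$\|Y\|=O(d)\|W\|. \tag{5.6}$$

If $k_j=1$, the value $x>\tau$ of the neighbor in $S$ satisfies $|x-a|\le Y_j+|v_j|$. By (3.5),
$$X_j\le\frac b{a^2}(Y_j+|v_j|)^2+\frac1a|v_j|(Y_j+|v_j|).$$
Since $b/a^2=O(d^{-9/4})$ and $1/a=O(d^{-3/2})$, (5.6) shows that these terms add up to $O(d^{-1/4})\|W\|^2$.

If $k_j\ge2$, then (3.6) and $2(a-\tau)\ge a$ give, for large $d$,
$$X_j\le-K+b+|v_j|+\epsilon Y_j\le\frac{v_j^2+\epsilon^2Y_j^2}K .$$
These terms add up to $O(d^{-1})\|W\|^2$.

From (5.4) and (5.5) we conclude that, for large $d$,
$$\sigma U-\tau M-dhN\le-h\nu-\tfrac12\gamma_0\|W\|^2 .$$
Every defect $j\in R$ has $w_j\ne0$ or $v_j\ge d/3$, and so $W_j\ge1$. This proves (3.2), and Theorem 4 follows from Proposition 1. □

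## 6 A planar network: Proof of Theorem 1

A *Wang tile* is a unit square with colored sides. A tiling places translates of tiles from a given finite set on the faces of the grid $\mathbb Z^2$, so that colors match along each edge. We use two classical results.

- There is a tile set that admits tilings, none of which has a nonzero period (Berger 1966; see also Jeandel and Rao 2021).
- It is undecidable whether a tile set admits a doubly periodic tiling (Gurevich and Koryakov 1972).

In this section, $d=3$.

**Proposition 2** *From a set of Wang tiles one can construct effectively a connected planar graph $G$ with degrees at most three, periodic under $2\mathbb Z^2$, together with two $2\mathbb Z^2$-equivariant maps. One takes full perfect codes of $G$ to tilings, and the other takes tilings to full perfect codes of $G$.*

*Proof* We proceed in three steps.

*Step 1. Circuits.* A *circuit* is a plane multigraph with nodes of the five types below. A *configuration* is an orientation of its edges that obeys the rule at every node.

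| Node | Degree | Rule | Gadget |
|---|---|---|---|
| source | 1 | the edge points out | a terminal with two pendant leaves |
| sink | 1 | the edge points in | a terminal joined to a vertex with two pendant leaves |
| 1-fork | 3 | exactly one edge points out | a triangle of terminals |
| 2-fork | 3 | exactly two edges point out | triangles $x_ky_kt_k$ ($k=1,2,3$) with terminals $t_k$, and a vertex $o$ joined to each $x_k$ |
| coupler | 4 | of two fixed pairs of consecutive edges, one pair points out and the other points in | two adjacent terminals, each serving one pair |

Replace each node by its gadget. Replace each edge by a vertex of degree two, joined to the corresponding terminals. The result is a simple planar graph with degrees at most three.

A full perfect code $S$ contains only vertices of degree three. So it contains no edge vertex, and it contains exactly one of the two terminals of each edge. Orient the edge away from that terminal. What remains of the code condition is that each vertex of a gadget is covered exactly once from within the gadget.

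This condition is equivalent to the rule of the node. The equivalence is immediate except for the 2-fork. There, $y_k$ has degree two, so exactly one of $x_k$ and $t_k$ lies in $S$. Then $o\notin S$, since otherwise $x_k$ would be covered twice. Hence exactly one $x_k$ and exactly two terminals lie in $S$, and each such choice is valid. Thus full perfect codes correspond bijectively to configurations.

*Step 2. Bundles and junctions.* Draw parallel horizontal tracks, and give a segment the value 1 if it points to the right and 0 otherwise.

Pinch two adjacent tracks into a coupler, with the two left segments forming one pair. This forces all four segments to have the same value. Doing so successively for all adjacent pairs among $w$ tracks produces a *bundle of width $w$*, whose segments all point the same way.

A *switch* from track $i$ to track $i+1$ consists of a 1-fork on track $i$, a 2-fork on track $i+1$, and an edge joining them. Let $g=1$ if this edge points toward track $i+1$, and $g=0$ otherwise. The rules say that, from left to right, the value on track $i$ drops by $g$ and the value on track $i+1$ rises by $g$.

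For $1\le k<\ell$, start $\ell$ tracks with sources on the first $k$ and sinks on the others. Follow these by $k$ rounds of the switches $1\to2,\dots,\ell-1\to\ell$. Exactly $k$ of the right ends then point out. Every set of $k$ ends can occur: in round $r$, move the 1 that started on track $k+1-r$ to the $r$-th last target. We call this connected plane circuit a *junction*.

*Step 3. Encoding the tiles.* Number the tiles $1,\dots,T$, and put $\Lambda=2T^3+1$. Assign classes $c(\cdot)$ to the edges and faces of the grid as follows.

- The edge $[x,x+1]\times\{y\}$ has class $x\bmod2$.
- The edge $\{x\}\times[y,y+1]$ has class $2+(y\bmod2)$.
- The faces have classes $4,\dots,7$, according to their positions modulo $2\mathbb Z^2$.

Each grid vertex meets each of the eight classes exactly once.

A *label* of an edge $e$ is a choice of tiles $t_f$, for the two faces $f$ bordering $e$, that match along $e$. Give the label the width
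$$\Lambda^{c(e)}+\sum_f\Lambda^{c(f)}\,\tilde t_f,\qquad\tilde t_f=\begin{cases}t_f&\text{if $e$ is horizontal,}\\T+1-t_f&\text{if $e$ is vertical.}\end{cases}$$
Put
$$k=\sum_{c=0}^3\Lambda^c+(T+1)\sum_{c=4}^7\Lambda^c .$$

Along each grid edge, draw one bundle for each label, and one extra bundle of width $k+1$. At each grid vertex, attach all incident tracks to a junction. The junction requires $k$ outgoing tracks if the coordinate sum of the vertex is even, and $k$ incoming tracks if it is odd. This circuit is connected and plane, and it can be drawn invariantly under $2\mathbb Z^2$.

Call a bundle *on* if it points from the even vertex to the odd one. The only constraint is that, at each vertex, the widths of the bundles that are on add up to $k$. In particular, the extra bundles are off. Each edge has at most $T^2$ labels, so no carries occur in base $\Lambda$.

The digits $0,\dots,3$ say that exactly one label is on at each edge. The digits $4,\dots,7$ say that the two edges at any corner of a face assign the same tile to that face. Hence every configuration determines a tiling.

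Conversely, a tiling determines which bundles are on. We complete it to a configuration by choosing the orientations inside each junction according to a fixed rule. Both maps are equivariant. □

*Proof of Theorem 1* Recall that $\rho\ge1000>\rho_3$.

(i) Apply Proposition 2 to an aperiodic tile set. The resulting graph has full perfect codes, and none of them has a nonzero period. By Theorem 3, the maximal mean population is $u^*$. Theorem 3(iii) with $H=\mathbb Zp$ gives the remaining assertions.

(ii) Given any tile set, adjoin an aperiodic set that uses new colors. Every tiling uses tiles from only one of the two sets. The resulting graph has a full perfect code, so its maximal mean population is $u^*$. By Theorem 3(iii) and Proposition 2, it has a doubly periodic maximizer if and only if the given set has a doubly periodic tiling. This is undecidable. □

## 7 A homogeneous lattice: Proof of Theorem 2

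We write $A\oplus F=\mathbb Z^n$ if each point is uniquely a sum of an element of $A$ and an element of $F$. Symmetric dispersal requires a centrally symmetric tile. We obtain one by a variant of the stacking argument of Greenfeld and Tao (2024, Theorem 3.1) that does not enlarge the group. Let $e_1=(1,0,\dots,0)$.

**Lemma 3** *Let $F$ be an aperiodic tile such that $F-F$ generates $\mathbb Z^n$. Then there is a tile $F'$ with the same two properties such that $F'=-e_1-F'$ and $|F'|=16|F|$.*

*Proof* We may assume $0\in F$. We first recall the standard fact that $A\oplus F=\mathbb Z^n$ implies $A\oplus(-F)=\mathbb Z^n$. Fix $x$, and map $f\in F$ to the $f'\in F$ with $x+f\in A+f'$. By uniqueness of representations, this map is injective, hence bijective. So $x+f\in A$ for exactly one $f\in F$.

Let
$$E=\{-7,1,2,3,4,5,8,16\}.$$
The sets $E$ and $-1-E$ together contain each residue modulo 16 exactly once, and $E-E\supset\{-15,\dots,15\}$. Write $\varphi(x)=(16x_1,x_2,\dots,x_n)$, and put
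$$P=\varphi(F)+Ee_1,\qquad F'=P\cup(-e_1-P).$$
Then $F'$ has the required symmetry and size, and $F'-F'$ generates $\mathbb Z^n$. If $A\oplus F=\mathbb Z^n$, the fact recalled above gives $\varphi(A)\oplus F'=\mathbb Z^n$.

Suppose that $A'\oplus F'=\mathbb Z^n$ with $A'$ fully periodic. Put $\pi(x)=(\lfloor x_1/16\rfloor,x_2,\dots,x_n)$. Let $x,x'\in A'$ and $f,f'\in F$ satisfy $\pi(x)+f=\pi(x')+f'$. Then $x+\varphi(f)$ and $x'+\varphi(f')$ differ by an element of $\{-15,\dots,15\}e_1$. So $x+P$ meets $x'+P$, and therefore $x=x'$.

Thus $\pi$ is injective on $A'$, and the translates of $F$ by $\pi(A')$ are disjoint. The set $\pi(A')$ is fully periodic and has density $16/|F'|=1/|F|$. Hence these translates form a fully periodic tiling, which is a contradiction. □

*Proof of Theorem 2* Take an aperiodic tile $F$ containing $0$. It is also an aperiodic tile of the subgroup it generates, which we identify with $\mathbb Z^{n'}$. Replacing $F$ by $F\times\{0,1\}^{n-n'}$, we may assume that $F-F$ generates $\mathbb Z^n$.

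Apply Lemma 3 repeatedly, until $d=|F'|$ is large enough for Theorem 4 with $\theta_1=0.9$ and $\theta_2=1.4$. Put
$$B=\{(2f_1+1,f_2,\dots,f_n):f\in F'\}.$$
Then $B=-B$, $0\notin B$, and $B$ generates $\mathbb Z^n$. The network is connected, $d$-regular and bipartite, and its sides are given by the parity of the first coordinate.

Up to translation by $e_1$, an extended perfect code is a set $S\subset2\mathbb Z\times\mathbb Z^{n-1}$ such that $S\oplus B$ is the odd side. Halving the first coordinate identifies these sets with the solutions $A$ of $A\oplus F'=\mathbb Z^n$. Hence extended perfect codes exist, and none is fully periodic. Theorem 4(iii) completes the proof. □

## 8 Discussions

The rule of enriching every third patch of a chain extends to networks as a rule of exact covering: for slow dispersal, the bound (2.1) is reached when each empty patch is fed by exactly one enriched patch of maximal degree. On a chain this forces periodicity. In the plane it is flexible enough to encode any set of Wang tiles.

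The networks constructed here are very large, and we have not tried to make them small. It would be interesting to know whether Theorem 1 holds for the square lattice with a periodic set of patches removed.

Theorem 2 covers only an interval of diffusion rates, and excludes only fully periodic maximizers. We do not know whether a lattice $\mathbb Z^n$ with symmetric, translation-invariant dispersal can lack fully periodic maximizers for all small $\delta$. On $\mathbb Z^2$ our mechanism cannot work in either range. Both kinds of code are then tilings by translates of a single tile, and a periodic one exists whenever any exists (Bhattacharya 2020).

Finally, one may ask the same question for the reaction-diffusion equation in a periodic planar domain. Our argument uses the fact that all codes sustain exactly the same population, and we know of no counterpart of this fact in the continuous model.

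## References

Berger R (1966) The undecidability of the domino problem. Mem Am Math Soc 66

Bhattacharya S (2020) Periodicity and decidability of tilings of $\mathbb Z^2$. Am J Math 142:255–266

Biggs N (1973) Perfect codes in graphs. J Combin Theory Ser B 15:289–296

Greenfeld R, Tao T (2024) A counterexample to the periodic tiling conjecture. Ann Math 200:301–363

Gurevich Y, Koryakov I (1972) Remarks on Berger's paper on the domino problem. Sib Math J 13:319–321

Heo J, Lee Y (2025) Optimizing resource distribution in a one-dimensional logistic diffusion model. arXiv:2511.15428

Jeandel E, Rao M (2021) An aperiodic set of 11 Wang tiles. Adv Comb 2021:1

Kratochvíl J, Křivánek M (1988) On the computational complexity of codes in graphs. Lecture Notes in Computer Science 324, Springer, pp 396–404

Lou Y (2006) On the effects of migration and spatial heterogeneity on single and multiple species. J Differ Equ 223:400–426

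Mazari I, Nadin G, Privat Y (2022) Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. Commun Partial Differ Equ 47:797–828

Mazari I, Ruiz-Balet D (2021) A fragmentation phenomenon for a nonenergetic optimal control problem: optimization of the total population size in logistic diffusive models. SIAM J Appl Math 81:153–172

Nagahara K, Lou Y, Yanagida E (2021) Maximizing the total population with logistic growth in a patchy environment. J Math Biol 82:2

Nagahara K, Yanagida E (2018) Maximization of the total population in a reaction-diffusion model with logistic growth. Calc Var Partial Differ Equ 57:80

Nguyen TD, Wu Y, Veprauskas A, et al (2023) Maximizing metapopulation growth rate and biomass in stream networks. SIAM J Appl Math 83; arXiv:2209.11884

OpenAI (2026) A translational tile with no fully periodic tiling in dimension three. Preprint, github.com/openai/math

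Radin C (1985) Tiling, periodicity, and crystals. J Math Phys 26:1342–1344

Takeuchi Y (1989) Cooperative systems theory and global stability of diffusion models. Acta Appl Math 14:49–57
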